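# A Short Proof for Convex Learning with User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy et al. (2021) proved that, under user-level differential privacy, the privacy cost of smooth stochastic convex optimization falls as $1/\sqrt m$ when each user holds $m$ samples. We give a short proof of a stronger statement. Each user solves a regularized problem alone. The average of these solutions is easy to release privately, but it is biased. We show that a sum-of-norms penalty yields a bias correction with small sensitivity on every dataset. The proof uses no analysis of gradient methods, uniform convergence, generalization bound or composition theorem. The resulting rate does not depend on the smoothness constant and, up to logarithms, is the one in the lower bound of Levy et al.

## 1 Introduction

A trained model can expose the records it was trained on. Differential privacy (DP) [2] limits this exposure by requiring that no single record have much effect on the output distribution. When one person supplies many records, the guarantee should cover all of them at once. This is *user-level* DP.

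Levy et al. [1] studied stochastic convex optimization (SCO) in this model, with $n$ users who each hold $m$ samples. They consider $G$-Lipschitz, $H$-smooth convex losses with $\sigma^2$-sub-Gaussian gradients, on a subset of $\mathbb R^d$ of diameter $R$. Write $\widetilde G=\sigma\sqrt d$ and $\underline G=\min\{G,\widetilde G\}$. Their main learning theorem ("Phased ERM for SCO", Theorem 5 of the arXiv version) gives a user-level $(\varepsilon,\delta)$-DP algorithm with expected excess risk

$$
\tilde O\left(\frac{R\sqrt{G\underline G}}{\sqrt{mn}}+\frac{R\widetilde G\sqrt d}{n\sqrt m\,\varepsilon}\right)
\quad\text{when}\quad
n=\tilde\Omega\left(\min\left\{\sqrt[3]{\frac{d^2mH^2R^2}{G\underline G\varepsilon^4}},\ \frac{HR\sqrt m}{\sigma\varepsilon}\right\}\right).
\tag{1}
$$

The bound persists when the users' distributions differ slightly.

Much of their proof deals with one difficulty: a gradient method queries the same users many times, at points that depend on their data. In this paper we use a different algorithm, in which each user takes part in one noisy release. Its analysis examines that user's gradient at a single point, which is independent of the user's data. We obtain

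$$
\tilde O\left(\frac{R\underline G}{\sqrt{mn}}+\frac{R\underline G\sqrt d}{n\sqrt m\,\varepsilon}\right)
\quad\text{when}\quad n=\tilde\Omega(1/\varepsilon),
\tag{2}
$$

with the same tolerance for heterogeneity. Each term of (2) is at most the corresponding term of (1). A lower limit on $n\varepsilon$ is also needed in [1]; see Remark 1.

### 1.1 Contributions and Related Work

**Mean estimation for concentrated points (Section 3).** We first release the mean of points that lie close together. This step is not new. It is FriendlyCore averaging [9], with deterministic weights and a propose-test-release check [10]. We include its short proof.

**A bias correction with small sensitivity (Section 4).** Privately aggregating local solutions is the sample-and-aggregate method [11]. Lowy, Liu and Asi [7] apply it to user-level SCO in their linear-time algorithm, with a suboptimal rate. Our contribution is Lemma 2, which corrects the average of the local solutions while increasing the sensitivity by only a constant factor.

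The penalty behind the correction comes from convex clustering [12] and the network lasso [13]. Its ability to enforce consensus while resisting bad agents is known [14], and our accuracy argument uses pairwise differences as cluster-recovery proofs do [15]. In item-level privacy, Lowy [16] uses a related program that ties local copies to a common center. We have not found the sensitivity bound of Lemma 2, or this use of it, in earlier work.

**Stochastic convex optimization (Section 5).** We finish with the localization scheme of Feldman, Koren and Talwar [17], applied to population objectives as in Asi, Liu and Tian [18].

Several papers have improved on [1]. Narayanan, Mirrokni and Esfandiari [3] reduced the number of users. Bassily and Sun [4] reached the optimal rate for Lipschitz losses under parameter restrictions. Asi and Liu [6] proved (2) with $G$ in place of $\underline G$, and later work improved the running time [7] and allowed heavy tails [8]. The closest proof in outline is that of Ghazi et al. [5], which also perturbs one solution per phase, but its privacy term scales as $\varepsilon^{-5/2}$. The table lists what the main proofs use.

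| Proof | Privacy argument | Accuracy argument |
|---|---|---|
| Levy et al. [1] | private median, advanced composition | random rotation, uniform concentration, SGD rates, stability, localization |
| Ghazi et al. [5] | randomized search over sets of deleted users | deletion sensitivity over all such sets, localization |
| Asi and Liu [6] | FriendlyCore with a coupling, sparse vector, advanced composition | concentration at adaptive points, smoothing, SGD rates, stability |
| Lowy [8] | FriendlyCore with a coupling, sparse vector, composition | clipping bias at adaptive points, biased SGD rates, localization |
| This paper | FriendlyCore weights, Lemma 2(i) | concentration at a fixed point, Lemma 2(ii), localization |

## 2 Preliminaries

**Notation.** All norms are Euclidean, including those on product spaces. We write $\Pi_\Theta$ for projection onto $\Theta$, $[k]=\{1,\dots,k\}$, and $\bar x=\frac1k\sum_{u\in[k]}x_u$. Throughout, $\varepsilon\in(0,1]$ as in [1], $\delta\in(0,1)$, and

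$$\kappa=\sqrt{2\log(2/\delta)}/\varepsilon .$$

**Definition 1 (User-level DP).** Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\mathbb P(X\in O)\le e^\varepsilon\,\mathbb P(X'\in O)+\delta$ for all measurable $O$, and likewise with $X,X'$ exchanged. An algorithm on datasets $(S_1,\dots,S_n)\in(\mathcal Z^m)^n$ is *user-level $(\varepsilon,\delta)$-DP* if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one $S_u$.

**Distributional assumptions.** For accuracy, the $S_u\sim P_u^m$ are independent. The *homogeneous* setting has $P_u=P_0$ for all $u$. The *limited heterogeneity* setting has $\|P_u-P_0\|_{\mathsf{TV}}\le\Delta$ for all $u$. Privacy holds for arbitrary data.

### 2.1 Stochastic convex optimization

**Assumptions on the loss.** The set $\Theta\subset\mathbb R^d$ is nonempty, closed and convex, with diameter at most $R$. Each $\ell(\cdot;z)$ is convex and differentiable, with $\|\nabla\ell(\theta;z)\|\le G$ on $\Theta$. Put

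$$
\mathcal L(\theta;S_u)=\frac1m\sum_{z\in S_u}\ell(\theta;z),\qquad
\mathcal L(\theta;P)=\mathbb E_{Z\sim P}\,\ell(\theta;Z),\qquad F=\mathcal L(\cdot;P_0).
$$

By dominated convergence, $\nabla F(\theta)=\mathbb E_{P_0}\nabla\ell(\theta;Z)$. The sub-Gaussian assumption is that, for all $\theta\in\Theta$ and $v\in\mathbb R^d$,

$$\mathbb E_{P_0}\exp\langle v,\nabla\ell(\theta;Z)-\nabla F(\theta)\rangle\le\exp(\sigma^2\|v\|^2/2).$$

We allow $\sigma=\infty$, meaning that this assumption is dropped and $\underline G=G$. The excess risk is $\mathcal E(\theta;P)=\mathcal L(\theta;P)-\min_\Theta\mathcal L(\cdot;P)$.

### 2.2 Standard tools

We cite two facts.

**Fact 1 (Gaussian mechanism [19, Theorem A.1]).** If $\|a-a'\|\le1$, then $\mathsf N(a,\kappa^2I)$ and $\mathsf N(a',\kappa^2I)$ are $(\varepsilon,\delta)$-indistinguishable.

**Fact 2 (Concentration at a fixed point).** Fix $\theta\in\Theta$, let $S\sim P_0^m$, and put $e=\nabla\mathcal L(\theta;S)-\nabla F(\theta)$. Then $\mathbb Ee=0$, $\mathbb E\|e\|^2\le\underline G^2/m$, and for $s>0$,

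$$\mathbb P\left(\|e\|>\underline G\,(1+\sqrt{2s})/\sqrt m\right)\le\exp(-s).$$

The second-moment bound holds because one gradient has total variance at most $\min\{G^2,d\sigma^2\}$. When $\underline G=G$, the tail bound is McDiarmid's inequality [20] for $\|e\|$, with differences $2G/m$. When $\underline G=\sigma\sqrt d$, it follows from the bound $\mathbb P(\|e\|^2>\frac{\sigma^2}{m}(d+2\sqrt{ds}+2s))\le\exp(-s)$ for centered $\sigma^2/m$-sub-Gaussian vectors [21].

We also use the inequality underlying output perturbation [22].

**Lemma 1.** *On a compact convex set, let $h$ be continuous and $\lambda$-strongly convex, and let $g$ be convex and $L$-Lipschitz. The minimizers $x$ of $h$ and $y$ of $h+g$ satisfy $\|x-y\|\le L/\lambda$.*

*Proof.* Both $h(y)-h(x)$ and $(h+g)(x)-(h+g)(y)$ are at least $\frac\lambda2\|x-y\|^2$. Adding gives $\lambda\|x-y\|^2\le g(x)-g(y)\le L\|x-y\|$. ∎

## 3 Mean Estimation for Concentrated Points

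Algorithm 1 estimates $\bar x+b$, where the points $x_u$ are expected to lie close together and $b$ is a vector of small sensitivity. A point receives positive weight only if most of the points are near it.

> **Algorithm 1.** $\mathsf{ShiftedMean}(x_1,\dots,x_k;\,b,r)$
>
> 1. Set $N_u=\#\{v\in[k]:\|x_u-x_v\|\le r\}$ and $w_u=\max\{0,\,2N_u-k-1\}/(k-1)$.
> 2. Set $W=\sum_uw_u$ and $\mu=\sum_uw_ux_u/W$, with $\mu=0$ if $W=0$.
> 3. Draw independent $\xi_0\sim\mathsf N(0,1)$ and $\xi\sim\mathsf N(0,I_d)$.
> 4. If $W+5\kappa\xi_0\ge3k/4$, return $\mu+b+(25r\kappa/k)\,\xi$. Otherwise return $\bot$.

**Proposition 1.** *Let $r>0$, $\gamma\in(0,1)$, and*

$$k\ge\frac{80}{\varepsilon}\log\frac{2}{\gamma\delta}.\tag{3}$$

*(i) If two lists of points differ in at most one entry and $\|b-b'\|\le4r/k$, the corresponding outputs of Algorithm 1 are $(\varepsilon,\delta)$-indistinguishable.*

*(ii) If $\|x_u-x_v\|\le r$ for all $u,v$, the output is $\bar x+b+(25r\kappa/k)\,\xi$ with probability at least $1-\gamma/2$.*

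The proof is in Appendix A. It rests on the observation from [9] that two points of positive weight have a common neighbor.

## 4 Regularized Risk Minimization with User-Level Privacy

Let $h_1,\dots,h_k$ be continuous and $\lambda$-strongly convex on $\Theta$, one for each user, and let $x_u$ minimize $h_u$. The average $\bar x$ can have a bias that does not decrease with $k$. The minimizer of $\sum_uh_u$ is accurate, but one user with a steep loss can move it far. We therefore keep one variable per user and couple the variables weakly. For $r>0$, let $(y_1,\dots,y_k)$ minimize

$$
J(q_1,\dots,q_k)=\sum_{u}h_u(q_u)+\frac{\lambda r}{k}\sum_{u<v}\|q_u-q_v\|\qquad\text{over }\Theta^k,
\tag{4}
$$

and define the *correction* $b=\bar y-\bar x$.

**Lemma 2 (The correction is stable and accurate).**

*(i) Replacing one $h_i$ by any other continuous $\lambda$-strongly convex function moves $b$ by at most $4r/k$.*

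*(ii) Suppose that one point $p\in\Theta$ minimizes $h_u-\langle e_u,\cdot\rangle$ for every $u$, where $\|e_u\|\le\lambda r/2$. Then $\|x_u-x_v\|\le r$ for all $u,v$, and*

$$\|\bar x+b-p\|\le2\|\bar e\|/\lambda .$$

The proof is in Appendix B.1. Informally, each user pulls on each other user with force at most $\lambda r/k$. One user therefore has little influence, which gives (i). Together, these forces can cancel the deviations $e_u-\bar e$, which gives (ii).

**Algorithm.** Given $c\in\Theta$ and $\lambda>0$, we use the correction to estimate the regularized *population* minimizer

$$p(c,\lambda)=\operatorname*{argmin}_{\theta\in\Theta}\ F(\theta)+\frac\lambda2\|\theta-c\|^2 .$$

For a batch of $k$ users and $\gamma\in(0,1)$, set

$$
\tau=\frac{\underline G\,\bigl(1+\sqrt{2\log(2k/\gamma)}\bigr)}{\sqrt m},\qquad
\rho=\frac{2\underline G}{\sqrt{km}}+\frac{50\,\tau\kappa\sqrt d}{k}.
\tag{5}
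$$

> **Algorithm 2.** $\mathsf{PrivateProx}(S_1,\dots,S_k;\,c,\lambda,\gamma)$
>
> 1. Set $r=2\tau/\lambda$ and $h_u(\theta)=\mathcal L(\theta;S_u)+\frac\lambda2\|\theta-c\|^2$.
> 2. Compute the minimizers $x_u$ and the correction $b$.
> 3. Run $\mathsf{ShiftedMean}(x_1,\dots,x_k;b,r)$. If it gives $\bot$, return $c$. Otherwise return the projection of its output onto $\Theta$.

**Proposition 2.** *Assume (3), and fix $c$ and $\lambda$. Algorithm 2 is user-level $(\varepsilon,\delta)$-DP. In the homogeneous setting, its output $\hat\theta$ satisfies*

$$\mathbb E\|\hat\theta-p(c,\lambda)\|^2\le\rho^2/\lambda^2+\gamma R^2 .$$

The proof, in Appendix B.2, takes $e_u$ to be user $u$'s gradient error at $p(c,\lambda)$.

## 5 Stochastic Convex Optimization with User-Level Privacy

We now state the precise form of (2).

**Theorem 1.** *Let $T=\lceil\log_2(2G\sqrt{mn}/\underline G)\rceil$ and suppose that*

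$$n\ge160\,T\bigl(2T+\log(2/\delta)\bigr)/\varepsilon.\tag{6}$$

*Algorithm 3 is user-level $(\varepsilon,\delta)$-DP. In the homogeneous setting, for an absolute constant $C$,*

$$
\mathbb E\,\mathcal E(\theta_T;P_0)\le CR\underline G\left(\sqrt{\frac{T}{mn}}+\frac{T^{3/2}\sqrt{d\log(2/\delta)}}{n\sqrt m\,\varepsilon}\right).
$$

*Under limited heterogeneity, the same bound plus $GR(mn+2)\Delta$ holds for $\mathbb E\,\mathcal E(\theta_T;P_u)$, for every $u$. In particular, the rate is unchanged when $\Delta\le\underline G/(G(mn)^{3/2})$.*

> **Algorithm 3.** Localization
>
> 1. Set $k=\lfloor n/T\rfloor$ and $\gamma=4^{-T}$, and define $\rho$ by (5).
> 2. Fix $\theta_0\in\Theta$ and $T$ disjoint batches of $k$ users, independently of the data.
> 3. For $t=1,\dots,T$, set $\lambda_t=2^t\rho/R$ and $\theta_t=\mathsf{PrivateProx}(\text{batch }t;\,\theta_{t-1},\lambda_t,\gamma)$.
> 4. Return $\theta_T$.

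The proof is in Appendix C. The bound on the estimation error halves at each phase, so the costs of regularization form a geometric series.

**Remark 1 (Number of users).** The condition printed in (1) is vacuous when $H=0$, yet some lower limit on $n\varepsilon$ is necessary. Levy et al. show that, for small $\delta$, the risk can be $\Omega(GRe^{-n\varepsilon})$ however large $m$ is. They note that their upper bounds require $n=\Omega((\log m)/\varepsilon)$, and their proof of (1) calls an empirical risk minimization theorem that assumes $n=\tilde\Omega(\sqrt d/\varepsilon)$. Up to logarithms, (6) is thus no additional restriction. If (6) fails, one can return $\theta_0$ and retain privacy.

**Remark 2 (Nondifferentiable losses).** A convex $G$-Lipschitz loss on $\Theta$ extends to one on $\mathbb R^d$. The Moreau envelope of the extension is convex, differentiable and $G$-Lipschitz, and can be made uniformly as close to it as desired. Since Theorem 1 does not involve $H$, it covers all convex Lipschitz losses, with $\underline G=G$.

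## Discussion

Once the correction of Lemma 2 is available, user-level SCO reduces to logarithmically many private averages on disjoint users. Apart from these averages, the algorithm only solves strongly convex programs. We have not optimized its running time or the logarithmic factors, which are larger than those of [6] when $\underline G=G$.

The rate (2) is the expression in the lower bound of [1, Theorem 6]. Wherever that bound applies, the gap left in [1] between the dependence on $G$ and on $\widetilde G$ therefore closes up to logarithms. The lower bound is a separate theorem, which we neither use nor reprove.

## References

1. D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri and A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021. arXiv:2102.11845.
2. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
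3. S. Narayanan, V. Mirrokni and H. Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.
4. R. Bassily and Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML, 2023.
5. B. Ghazi, P. Kamath, R. Kumar, R. Meka, P. Manurangsi and C. Zhang. On user-level private convex optimization. ICML, 2023. arXiv:2305.04912.
6. H. Asi and D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS, 2024. arXiv:2311.03797.
7. A. Lowy, D. Liu and H. Asi. Faster algorithms for user-level private stochastic convex optimization. NeurIPS, 2024. arXiv:2410.18391.
8. A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
9. E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.
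10. C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
11. K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
12. T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. ICML, 2011.
13. D. Hallac, J. Leskovec and S. Boyd. Network lasso: Clustering and optimization in large graphs. KDD, 2015.
14. W. Ben-Ameur, P. Bianchi and J. Jakubowicz. Robust distributed consensus using total variation. IEEE Transactions on Automatic Control, 2016.
15. A. Panahi, D. Dubhashi, F. D. Johansson and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. ICML, 2017.
16. A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
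17. V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
18. H. Asi, D. Liu and K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.
19. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
20. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
21. D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability, 2012.
22. K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

## Appendix A: Proof for Section 3

*Proof of Proposition 1.* Condition (3) gives $k\ge24$ and $k/(40\kappa)\ge\sqrt{2\log(2/(\gamma\delta))}$. By the Gaussian tail bound,

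$$\mathbb P(5\kappa\xi_0\ge k/8)=\mathbb P(5\kappa\xi_0\le-k/8)\le\gamma\delta/2.\tag{7}$$

**Privacy.** Let the lists agree outside index $i$, and use primes for the second input. All weights lie in $[0,1]$, and $|w_u-w_u'|\le2/(k-1)$ for $u\ne i$. Hence $|W-W'|\le3$.

If $\min\{W,W'\}<k/2$, then both are below $k/2+3\le5k/8$. By (7), each output equals $\bot$ with probability at least $1-\delta$, so their total variation distance is at most $\delta$.

Now suppose $W,W'\ge k/2$. A point of positive weight, in either list, is within $r$ of more than half of the $k-1$ unchanged points. Any two such points have a common neighbor and so are within $2r$ of each other. In particular, each is within $2r$ of the convex combination $\mu'$. In the identity

$$W(\mu-\mu')=\sum_{u\ne i}(w_u-w_u')(x_u-\mu')+w_i(x_i-\mu')-w_i'(x_i'-\mu'),$$

only such points have nonzero coefficients, and the absolute values of the coefficients sum to at most $4$. Thus $\|\mu-\mu'\|\le8r/W\le16r/k$, and $\mu+b$ moves by at most $20r/k$. The vector

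$$\left(\frac W5,\ \frac{k(\mu+b)}{25r}\right)$$

therefore moves by at most $\sqrt{(3/5)^2+(4/5)^2}=1$. The output is a fixed function of the sum of this vector and $\kappa(\xi_0,\xi)$, so Fact 1 proves (i).

**Utility.** Under the hypothesis of (ii), every $w_u$ equals $1$, so $W=k$ and $\mu=\bar x$. By (7), the test fails with probability at most $\gamma/2$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 2

**Proof of (i).** Use primes for quantities after $h_i$ is replaced. We apply Lemma 1 twice.

First hold all coordinates of $J$ except the $i$-th at their optimal values. Then $y_i$ minimizes $h_i$ plus a convex $\lambda r$-Lipschitz function. Hence $\|y_i-x_i\|\le r$, and likewise $\|y_i'-x_i'\|\le r$.

Next hold only the $i$-th coordinate at its optimal value. Let $J_{-i}$ be the sum of the terms of (4) that do not involve $q_i$. It is $\lambda$-strongly convex on $\Theta^{k-1}$ and is unaffected by the replacement. The tuple $y_{-i}=(y_u)_{u\ne i}$ minimizes

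$$J_{-i}(q)+\frac{\lambda r}{k}\sum_{u\ne i}\|q_u-y_i\|,$$

and the added term is convex and $(\lambda r/\sqrt k)$-Lipschitz by Cauchy–Schwarz. So $y_{-i}$ is within $r/\sqrt k$ of the minimizer of $J_{-i}$. The same holds for $y'_{-i}$, and therefore

$$\sum_{u\ne i}\|y_u-y_u'\|\le\sqrt k\,\|y_{-i}-y_{-i}'\|\le2r .$$

Since $x_u=x_u'$ for $u\ne i$,

$$k\|b-b'\|\le\|y_i-x_i\|+\|y_i'-x_i'\|+\sum_{u\ne i}\|y_u-y_u'\|\le4r .$$

**Proof of (ii).** Lemma 1, with $h=h_u-\langle e_u,\cdot\rangle$ and $g=\langle e_u,\cdot\rangle$, gives $\|x_u-p\|\le r/2$. This proves the first claim. For the second, strong convexity gives

$$h_u(y_u)-h_u(p)\ge\langle e_u,y_u-p\rangle+\frac\lambda2\|y_u-p\|^2 .$$

Sum over $u$ and use the covariance identity

$$\sum_u\langle e_u,y_u-p\rangle=k\langle\bar e,\bar y-p\rangle+\frac1k\sum_{u<v}\langle e_u-e_v,\,y_u-y_v\rangle .$$

Because $\|e_u-e_v\|\le\lambda r$, the last term is at least $-\frac{\lambda r}k\sum_{u<v}\|y_u-y_v\|$, which the penalty in (4) cancels. Also $\sum_u\|y_u-p\|^2\ge k\|\bar y-p\|^2$. Hence

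$$0\ge J(y_1,\dots,y_k)-J(p,\dots,p)\ge k\langle\bar e,\bar y-p\rangle+\frac{\lambda k}{2}\|\bar y-p\|^2 .$$

It follows that $\|\bar y-p\|\le2\|\bar e\|/\lambda$, and $\bar y=\bar x+b$. ∎

### B.2 Proof of Proposition 2

**Privacy.** Replacing one user changes at most one $x_u$ and, by Lemma 2(i), moves $b$ by at most $4r/k$. Proposition 1(i) applies, and the rest of the algorithm is post-processing.

**Utility.** Let $p=p(c,\lambda)$ and $e_u=\nabla\mathcal L(p;S_u)-\nabla F(p)$. At $p$, the convex function $h_u-\langle e_u,\cdot\rangle$ has gradient $\nabla F(p)+\lambda(p-c)$, the same as the objective defining $p$. By the first-order optimality condition, $p$ also minimizes $h_u-\langle e_u,\cdot\rangle$ over $\Theta$.

The point $p$ does not depend on the data, so the $e_u$ are independent and Fact 2 applies. It gives $\mathbb E\|\bar e\|^2\le\underline G^2/(km)$. With a union bound, it also gives $\max_u\|e_u\|\le\tau=\lambda r/2$ with probability at least $1-\gamma/2$. Projection onto $\Theta$ does not increase the distance to $p$, so Lemma 2(ii) and Proposition 1(ii) show that, with probability at least $1-\gamma$,

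$$\|\hat\theta-p\|\le\frac1\lambda\left(2\|\bar e\|+\frac{50\tau\kappa}{k}\|\xi\|\right).$$

By Minkowski's inequality, the right side has second moment at most $\rho^2/\lambda^2$. On the remaining event, $\|\hat\theta-p\|\le R$. ∎

## Appendix C: Proof for Section 5

*Proof of Theorem 1.* By (6), $k\ge n/(2T)$, and (3) holds with $\gamma=4^{-T}$.

**Privacy.** A user outside the batches has no effect. If the changed user lies in batch $t$, then $\theta_{t-1}$ has the same law on both datasets. Given $\theta_{t-1}$, the two versions of $\theta_t$ are $(\varepsilon,\delta)$-indistinguishable by Proposition 2. The later phases apply the same randomized map to both.

**Utility.** Let $p_0$ minimize $F$, and let $p_t=p(\theta_{t-1},\lambda_t)$ for $t\ge1$. Batch $t$ is independent of $\theta_{t-1}$, so Proposition 2 gives

$$\mathbb E\|\theta_t-p_t\|^2\le(4^{-t}+4^{-T})R^2\le2\cdot4^{-t}R^2\qquad(1\le t\le T).$$

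The final bound also holds for $t=0$. Comparing $p_t$ with $p_{t-1}$ in the objective that defines $p_t$ yields

$$F(p_t)-F(p_{t-1})\le\frac{\lambda_t}{2}\|p_{t-1}-\theta_{t-1}\|^2 .$$

Sum over $t$, take expectations, and use that $F$ is $G$-Lipschitz:

$$
\mathbb EF(\theta_T)-F(p_0)\le G\,\mathbb E\|\theta_T-p_T\|+\sum_{t=1}^T\lambda_t4^{1-t}R^2\le\sqrt2\,GR\,2^{-T}+4\rho R\le5\rho R .
$$

The last step uses the definition of $T$. That definition also gives $2k\le4^T$, so $2k/\gamma\le16^T$ and $\tau\le4\underline G\sqrt{T/m}$. Substituting this and $k\ge n/(2T)$ into (5) proves the stated bound.

**Limited heterogeneity.** The law of the dataset is within $mn\Delta$ of $P_0^{mn}$ in total variation, and $0\le\mathcal E(\cdot;P_0)\le GR$. So $\mathbb E\,\mathcal E(\theta_T;P_0)$ exceeds its homogeneous value by at most $GRmn\Delta$. Finally,

$$\mathcal E(\theta;P)=\sup_{\theta'\in\Theta}\mathbb E_P\bigl[\ell(\theta;Z)-\ell(\theta';Z)\bigr],$$

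and the integrand lies in $[-GR,GR]$. Hence $\mathcal E(\theta;P_u)\le\mathcal E(\theta;P_0)+2GR\Delta$ for every $\theta$ and $u$. ∎
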